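# SHARP LOWER BOUNDS FOR THE ERROR IN THE CHAIN RULE FOR CONTINGENT EPIDERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernández, Rodríguez-Marín and Sama proved a chain rule for a Lipschitz set-valued map composed with a stable map $g$. Its error is measured by the diameter $R_u$ of the contingent derivative of $g$ in the direction $u$. For finite dimensional image spaces and solid ordering cones, we compute for each individual $g$ the least error valid for all 1-Lipschitz set-valued outer maps, and we characterize when it vanishes. Suppose that $g$ is 1-Lipschitz and $\|u\|=1$. If the cone is neither a half-space nor the whole space, the least error is always $R_u$. For a half-space it is at least $R_u^2/(1+R_u/2+\sqrt{1-R_u/2})^2$, and this bound is attained for every value of $R_u$. On a separable Banach space it is at least $R_u/2$ outside a $\sigma$-directionally porous set of base points.

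## 1. INTRODUCTION

Let $X$ be a normed space, let $Y$, $Z$ be finite dimensional normed spaces, and let $C\subsetneq Z$ be a closed convex cone with nonempty interior. Given $F:Y\to2^Z$ and $g:S\subset X\to Y$, consider the problem

$$(P)\qquad\text{minimize }F(g(x)),\quad x\in S.$$

**Definition 1.1.** A pair $(\bar x,\bar z)$ with $\bar z\in F(g(\bar x))$ is a strong minimizer of $(P)$ if $F(g(S))\subset\bar z+C$.

Optimality conditions in terms of separate derivatives of $F$ and $g$ require a chain rule. Let $g$ be stable at $\bar x\in\operatorname{int}S$ and let $F$ be $L$-Lipschitz near $g(\bar x)$. For a unit vector $u$, put $K_u=D_cg(\bar x,g(\bar x))(u)$ and $R_u=\operatorname{diam}K_u$. Hernández, Rodríguez-Marín and Sama [5, Proposition 3.1] proved that

$$D_c(F\circ g+C)(\bar x,\bar z)(u)\subset D_c(F+C)(g(\bar x),\bar z)(K_u)\subset D_c(F\circ g+C)(\bar x,\bar z)(u)+B(0,Lr)\tag{1.1}$$

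with $r=R_u$. (The factor $L$ comes out of their argument but is missing from their statement.) Applied to half-spaces containing $C$, this gives necessary and sufficient conditions for $(P)$ that differ by a multiple of $R_u$.

Chain rules without an error term are known under further hypotheses:

- differentiability or derivability assumptions on the data [1, 6, 11];
- metric subregularity or inner calmness conditions involving both maps [2, 3, 4];
- removal of a null set of base points [7, 8].

These results give sufficient conditions. We ask the converse question: once $g$ is fixed, how much error is unavoidable? We know of no earlier lower bound of this kind. Let $E_u(C)$ be the least $r\ge0$ for which (1.1) holds for all Lipschitz $F$. We prove the following.

- If $C$ is not a half-space, then $E_u(C)=R_u$ for every Lipschitz $g$. So (1.1) cannot be improved for even one such map. The outer maps used in the proof are set-valued and need not be stable.
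- If $C$ is a half-space and $g$ is $\Lambda$-Lipschitz, then $E_u(C)\ge\Lambda\,\omega(R_u/\Lambda)$, where
$$\omega(R)=\frac{R^2}{\left(1+R/2+\sqrt{1-R/2}\right)^2},\qquad0\le R\le2.\tag{1.2}$$
Equality occurs for every value of $R_u$. Thus passing to half-spaces can lower the error from $R_u$ to order $R_u^2/\Lambda$, and no further.
- If $X$ is a separable Banach space and $g$ is Lipschitz, the half-space error is at least $R_u/2$ outside a $\sigma$-directionally porous set. Already on the real line, neither the constant $1/2$ nor this $\sigma$-ideal can be improved.

Section 2 fixes the notation. In Section 3 we compute $E_u(C)$ for every stable $g$ and decide when it is zero. Section 4 contains the lower bounds for half-spaces and the extremal examples. In Section 5 we return to $(P)$.

## 2. PRELIMINARIES AND NOTATIONS

All spaces are real and nonzero, and $B(0,r)$ is the closed ball. We write $C^+$ for the positive dual cone and $H_\lambda=\{z:\lambda(z)\ge0\}$. The map $F$ is $L$-Lipschitz on $U$ if $F(y)\subset F(y')+B(0,L\|y-y'\|)$ for all $y,y'\in U$.

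After translations, we assume that $\bar x=0$, $g(0)=0$ and $\bar z=0\in F(0)$, and we omit base points. Throughout, $\|u\|=1$ and $g$ is stable, that is, $\|g(x)\|=O(\|x\|)$ as $x\to0$.

The contingent derivative of a map $G$ is defined as follows: $z\in D_cG(v)$ if there are $t_k\downarrow0$, $v_k\to v$ and $z_k\to z$ with $t_kz_k\in G(t_kv_k)$. A contingent epiderivative of $G$ is a single-valued map $\varphi$ with $D_c(G+C)(v)=\varphi(v)+C$. For a stable real function with $f(0)=0$, it is

$$D_\uparrow f(v)=\liminf_{t\downarrow0,\ v'\to v}f(tv')/t.$$

Since $\dim Y<\infty$, the set $K_u=D_cg(u)$ is nonempty and compact, and

$$d\big(g(tu')/t,K_u\big)\to0\quad\text{as }t\downarrow0,\ u'\to u.\tag{2.1}$$

Hence $g$ is Hadamard directionally differentiable in the direction $u$ if and only if $R_u=0$.

Let $\mathcal L$ be the set of 1-Lipschitz functions $f:Y\to\mathbb R$ with $f(0)=0$. Functions that are 1-Lipschitz only near $0$ extend to $Y$ with the same constant [9]. For $f\in\mathcal L$, the function $D_\uparrow f(w)=\liminf_{t\downarrow0}f(tw)/t$ is positively homogeneous, and

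$$|D_\uparrow f(w)|\le\|w\|,\qquad D_\uparrow(f\circ g)(u)\le\kappa_u:=d(0,K_u).\tag{2.2}$$

**Definition 2.1.** We put

$$\delta_u=\sup\{D_\uparrow(f\circ g)(u)-D_\uparrow f(w):f\in\mathcal L,\ w\in K_u\},$$

$$\rho(w)=\lim_{\varepsilon\downarrow0}\ \limsup_{t\downarrow0}\ \inf_{\|u'-u\|\le\varepsilon}\|w-g(tu')/t\|,\qquad\rho_u=\sup_{w\in K_u}\rho(w).$$

The set $A_u=\{w\in K_u:\rho(w)=0\}$ is the adjacent derivative of $g$ in the direction $u$ [1]. Its elements are the $w$ such that every sequence $t_k\downarrow0$ admits $u_k\to u$ with $g(t_ku_k)/t_k\to w$.

Clearly $\delta_u\ge0$ and $\rho_u\le R_u$. If $g$ is Lipschitz near $0$, we may fix $u'=u$ in all these definitions. Then $K_u$ is the cluster set of $g(tu)/t$, so $\rho(w)=\max_{v\in K_u}\|w-v\|$ and

$$\rho_u=R_u.\tag{2.3}$$

**Remark 2.2.** Suppose that $Y=\mathbb R$ and $K_u=[m,M]$ contains $0$. By homogeneity and (2.2), only $w=m$ and $w=M$ are needed in the definition of $\delta_u$, and the contribution of $w$ is at most $|w|$.

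Finally, for $\lambda\in C^+$ we put $f_\lambda(y)=\inf\lambda(F(y))$. If $F$ is $L$-Lipschitz near $0$ and $f_\lambda(0)=0$, then $f_\lambda$ is $L\|\lambda\|$-Lipschitz near $0$. Therefore

$$D_\uparrow(f_\lambda\circ g)(u)\le D_\uparrow f_\lambda(w)+L\|\lambda\|\delta_u\quad\text{for every }w\in K_u.\tag{2.4}$$

## 3. THE BEST CONSTANT IN THE CHAIN RULE

Replacing $F$ by $F/L$, we need only 1-Lipschitz maps to compute $E_u(C)$.

**Theorem 3.1.** *We have $\delta_u\le\rho_u\le R_u$, and the following statements hold.*

(i) *If $C$ is not a half-space, then $E_u(C)=\rho_u$. In particular, $E_u(C)=R_u$ whenever $g$ is Lipschitz near $0$.*

(ii) *If $C$ is a half-space, then $E_u(C)=\delta_u$.*

*Proof.* We first refine the argument of [5] to show that $E_u(C)\le\rho_u$ for every $C$. Let $w\in K_u$ and $z\in D_c(F+C)(w)$. Choose $t_k\downarrow0$, $w_k\to w$ and $z_k\to z$ with $t_kz_k\in F(t_kw_k)+C$. Along a subsequence there are $u_k\to u$ such that

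$$\limsup_k\|w-g(t_ku_k)/t_k\|\le\rho(w).$$

The Lipschitz property gives $z_k'$ with $t_kz_k'\in F(g(t_ku_k))+C$ and $\|z_k'-z_k\|\le\|w_k-g(t_ku_k)/t_k\|$. A cluster point of $(z_k')$ belongs to $D_c(F\circ g+C)(u)$ and lies within $\rho(w)$ of $z$.

(i) The cone $C^+$ is nonzero, contains no line and is not a ray. So it contains linearly independent $\lambda_1,\lambda_2$. Let $\lambda=(\lambda_1+\lambda_2)/\|\lambda_1+\lambda_2\|$ and choose $c\in Z$ with $\|c\|=\lambda(c)=1$. In the span of $\lambda_1,\lambda_2$ choose $\nu\ne0$ with $\nu(c)=0$, so small that $\lambda\pm\nu\in C^+$. Then

$$|\nu(z)|\le\lambda(z)\quad\text{for every }z\in C.\tag{3.1}$$

Choose also $e\in Z$ with $\lambda(e)=0$ and $\nu(e)=1$.

Let $w\in K_u$ and $0<r<r'<\rho(w)$. There are $\varepsilon>0$ and $t_k\downarrow0$ such that

$$\|g(t_ku')-t_kw\|\ge r't_k\quad\text{whenever }\|u'-u\|\le\varepsilon.\tag{3.2}$$

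Put $\Theta=\{0\}\cup\{t_k:k\in\mathbb N\}$. For $T>0$ define

$$F(y)=\{Tte+\|y-tw\|\,c:t\in\Theta\}.$$

This map is 1-Lipschitz and $0\in F(0)$. Since $Tt_ke\in F(t_kw)$, we have $Te\in D_c(F+C)(w)$.

Suppose that some $z\in D_c(F\circ g+C)(u)$ satisfies $\|z-Te\|\le r$. Then there are $s_j\downarrow0$, $u_j\to u$, $z_j\to z$ and $\tau_j\ge0$ such that $\tau_js_j\in\Theta$ and

$$z_j-T\tau_je-d_jc\in C,\qquad\text{where }d_j=\|g(s_ju_j)/s_j-\tau_jw\|.$$

By (3.1), $|\nu(z_j)-T\tau_j|+d_j\le\lambda(z_j)$. Since $\lambda(z)\le r$ and $|\nu(z)-T|\le r\|\nu\|$, it follows that

$$\limsup_jd_j\le r,\qquad\limsup_j|\tau_j-1|\le r(1+\|\nu\|)/T.$$

Let $T$ be large in terms of $r,r',\varepsilon$ and $\|\nu\|$. The second inequality then forces $\liminf_jr'\tau_j>r$ and, for large $j$, $\|u_j/\tau_j-u\|\le\varepsilon$. Applying (3.2) with $t_k=\tau_js_j$ and $u'=u_j/\tau_j$ gives $d_j\ge r'\tau_j$, a contradiction. Hence $E_u(C)\ge\rho_u$. The last assertion of (i) follows from (2.3).

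(ii) Let $C=H_\lambda$ with $\|\lambda\|=1$. If $f_\lambda(0)<0$, the epigraphs of $F$ and $F\circ g$ are neighborhoods of the origin, and (1.1) holds with $r=0$. Otherwise $f_\lambda$ agrees near $0$ with an element of $\mathcal L$. The set $F(y)+C$ lies between $\{\lambda>f_\lambda(y)\}$ and $\{\lambda\ge f_\lambda(y)\}$. Consequently

$$D_c(F+C)(w)=\{\lambda\ge D_\uparrow f_\lambda(w)\},\qquad D_c(F\circ g+C)(u)=\{\lambda\ge D_\uparrow(f_\lambda\circ g)(u)\}.$$

So the second inclusion in (1.1) says that $D_\uparrow(f_\lambda\circ g)(u)-D_\uparrow f_\lambda(w)\le r$ for all $w\in K_u$. Every $f\in\mathcal L$ occurs as $f_\lambda$: take $F(y)=\{f(y)c\}$ with $\|c\|=\lambda(c)=1$. This proves (ii), and hence also $\delta_u\le\rho_u$. ■

If the outer map is stable and both epiderivatives exist, the half-space constant works for every cone. The next result sharpens [5, Theorem 3.2] in that case. For a Lipschitz $F$, stability at $(0,0)$ means $F(0)=\{0\}$.

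**Corollary 3.2.** *Let $F$ be $L$-Lipschitz near $0$ with $F(0)=\{0\}$, and let $\varphi$, $\Psi$ be contingent epiderivatives of $F$ and $F\circ g$. If $\Phi\in Z$ satisfies $B(0,1)\subset\Phi+C$, then*

$$\varphi(K_u)\subset\Psi(u)+L\delta_u\Phi+C.$$

*For $C=\mathbb R^n_+$ with the Euclidean norm and $\Phi=(-1,\dots,-1)$, the number $\delta_u$ cannot be decreased for any $g$.*

*Proof.* Let $\lambda\in C^+$ and $w\in K_u$. Choose $t_k\downarrow0$, $u_k\to u$ and $z_k$ with $t_kz_k\in F(g(t_ku_k))$ and $\lambda(z_k)\to D_\uparrow(f_\lambda\circ g)(u)$. The sequence $(z_k)$ is bounded, and its cluster points lie in $\Psi(u)+C$. Thus $\lambda(\Psi(u))\le D_\uparrow(f_\lambda\circ g)(u)$.

We also have $D_\uparrow f_\lambda(w)\le\lambda(\varphi(w))$ and $\lambda(\Phi)\le-\|\lambda\|$. Now (2.4) gives $\lambda(\varphi(w)-\Psi(u)-L\delta_u\Phi)\ge0$, which proves the inclusion. For optimality take $F(y)=\{(Lf(y),0,\dots,0)\}$ with $f\in\mathcal L$. ■

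We next express $\delta_u$ through the graph of $g$ alone. For small $\varepsilon>0$ let

$$G_\varepsilon=\{(s,g(su')):0\le s\le\varepsilon,\ \|u'-u\|\le\varepsilon\}.$$

When $g$ is Lipschitz near $0$, we use only $u'=u$ in this definition. Put

$$\theta(w,a)=\lim_{\varepsilon\downarrow0}\ \limsup_{t\downarrow0}\ \inf_{(s,y)\in t^{-1}G_\varepsilon}\big\{\|w-y\|+a(1-s)\big\}.\tag{3.3}$$

The expression under the first limit increases as $\varepsilon$ decreases.

**Proposition 3.3.** $\delta_u=\sup\{\theta(w,a):w\in K_u,\ a<\kappa_u\}$.

*Proof.* Let $a<\kappa_u$. By (2.1), $\|y\|\ge as$ on $G_\varepsilon$ for small $\varepsilon$. As in McShane's extension formula [9], define

$$f_\varepsilon(v)=\sup_{(s,y)\in G_\varepsilon}\{as-\|v-y\|\}.$$

Then $f_\varepsilon\in\mathcal L$ and $D_\uparrow(f_\varepsilon\circ g)(u)\ge a$. Moreover $\theta(w,a)=\lim_{\varepsilon\downarrow0}(a-D_\uparrow f_\varepsilon(w))$. Hence $\theta(w,a)\le\delta_u$.

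Conversely, let $f\in\mathcal L$ and $a<D_\uparrow(f\circ g)(u)$. Then $a<\kappa_u$ by (2.2). For small $\varepsilon$ we have $f(y)\ge as$ on $G_\varepsilon$, and therefore $f\ge f_\varepsilon$. So $a-D_\uparrow f(w)\le\theta(w,a)$. Let $a$ increase to $D_\uparrow(f\circ g)(u)$. ■

Call $w\in K_u\setminus\{0\}$ an *outer endpoint* if $\tau w\notin K_u$ for all $\tau>1$, and an *inner endpoint* if $\tau w\notin K_u$ for all $0<\tau<1$. Sufficiency in part (i) below is a classical type of statement [1, Chapter 5].

**Theorem 3.4.** (i) *If $C$ is not a half-space, then $E_u(C)=0$ if and only if $K_u=A_u$.*

(ii) *If $C$ is a half-space, then $E_u(C)=0$ if and only if $A_u$ contains all outer endpoints of $K_u$ and, in case $0\notin K_u$, all inner endpoints as well.*

*Proof.* Part (i) follows from Theorem 3.1.

Assume the condition in (ii), and let $f\in\mathcal L$ and $w\in K_u$. By the description of $A_u$, we have $D_\uparrow(f\circ g)(u)\le D_\uparrow f(v)$ for all $v\in A_u$.

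- If $D_\uparrow f(w)<0$, apply this to the outer endpoint $v=\tau w$, where $\tau\ge1$.
- If $D_\uparrow f(w)\ge0$ and $0\notin K_u$, apply it to the inner endpoint $v=\tau w$, where $\tau\le1$.
- If $D_\uparrow f(w)\ge0$ and $0\in K_u$, use (2.2).

In each case $D_\uparrow(f\circ g)(u)\le D_\uparrow f(w)$. So $\delta_u=0$.

Conversely, let $w\in K_u\setminus A_u$. There are $\eta\in(0,1)$ and $t_k\downarrow0$ with $\|w-g(t_ku')/t_k\|\ge\eta$ whenever $\|u'-u\|\le3\eta$. Given $\beta\in(0,\eta]$, use (2.1) to choose $\varepsilon\le\eta$ so that every $(s,y)\in t_k^{-1}G_\varepsilon$ satisfies

$$d(y,sK_u)\le\beta s,\qquad\text{and}\qquad\|w-y\|\ge\eta\ \text{ if }|s-1|\le\eta.$$

If $w$ is an outer endpoint, take $2\beta\le d(w,[0,1-\eta]K_u)$. Then $\|w-y\|\ge\beta$ whenever $s\le1+\eta$. Treating $s\le1+\eta$ and $s>1+\eta$ separately in (3.3), we get $\theta(w,-\beta/2)\ge\beta\eta/2$.

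If $w$ is an inner endpoint and $0\notin K_u$, take $2\beta$ at most the distance between $K_u$ and the segment $[0,(1+\eta)^{-1}]w$. Then $\beta<\kappa_u$, and $\|w-y\|\ge\beta s$ whenever $s\ge1+\eta$. Treating $s\le1-\eta$, $|s-1|\le\eta$ and $s\ge1+\eta$ separately, we get $\theta(w,\beta/2)\ge\beta\eta/2$.

In both cases $\delta_u>0$ by Proposition 3.3. ■

**Example 1.** Let $X=Y=\mathbb R$ and $u=1$.

(a) Let $g(x)=0$ for $x\in\{2^{-k}:k\in\mathbb N\}$ and $g(x)=x$ otherwise. Then $K_u=\{0,1\}$, $A_u=\{1\}$ and $\rho_u=1$. The chain rule is exact for half-spaces, while every other cone requires the full error $R_u=1$.

(b) Let $g(x)=x\sin(\log^2|x|)$, with $g(0)=0$. The variation of $\log^2x$ over $[t,(1+\varepsilon)t]$ tends to infinity as $t\downarrow0$. Hence $K_u=A_u=[-1,1]$, and the rule is exact for all cones although $R_u=2$. Near $0$ this map is Hölder continuous of every order less than one. So Hölder continuity cannot replace the Lipschitz hypothesis in the next section.

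## 4. LOWER BOUNDS FOR HALF-SPACES

For a real Lipschitz function $\gamma$ with $\gamma(0)=0$, let $\delta(\gamma)$ be the constant of Definition 2.1 for the inner map $\gamma$ and the direction $1$. The corresponding contingent derivative is $[m,M]$, where $m$ and $M$ are the lower and upper limits of $\gamma(s)/s$ as $s\downarrow0$.

Let $g$ be Lipschitz, let $\ell\in Y'$ have norm one, and put $\gamma(s)=\ell(g(su))$. Then $[m,M]=\ell(K_u)$, and outer functions of the form $f\circ\ell$ show that $\delta_u\ge\delta(\gamma)$. By the Hahn–Banach theorem and a change of sign, we can choose $\ell$ so that

$$\delta_u\ge\delta(\gamma),\qquad M-m=R_u,\qquad M\ge-m.\tag{4.1}$$

We need an elementary construction. For $-1\le m<M$ and $0<\alpha<\min\{M,1\}$, put

$$p=\frac{1+m}{1+M},\qquad q=p+\frac{2(1-p)}{1-\alpha},\qquad h=Mp+\alpha(q-p)>0.\tag{4.2}$$

The line $s\mapsto h-\alpha(q-s)$ meets the graph of $m+|s-1|$ at $p<1$ and at $q>1$. It also meets the steeper line $Ms$ at $p$. Hence

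$$\min\{Ms,\ m+|s-1|\}\le h-\alpha(q-s)\quad\text{for }0\le s\le q.\tag{4.3}$$

Using $Mq-h=(M-\alpha)(q-p)$, we compute

$$\begin{aligned}V(\alpha):=\alpha\Big(\frac{Mq}{h}-1\Big)&=\frac{2(M-m)\,\alpha(M-\alpha)}{M(1+m)(1-\alpha)+2(M-m)\alpha}\\&=2(M-m)\Big(\frac{1+m}{\alpha}+\frac{(1+M)(1-m)}{M-\alpha}\Big)^{-1}.\end{aligned}$$

For $A,B\ge0$, the infimum of $A/\alpha+B/(M-\alpha)$ on $(0,M)$ is $(\sqrt A+\sqrt B)^2/M$. Thus, when $M\le1$,

$$\sup_{0<\alpha<M}V(\alpha)=\frac{2M(M-m)}{\big(\sqrt{1+m}+\sqrt{(1+M)(1-m)}\big)^2}.\tag{4.4}$$

**Lemma 4.1.** *If $\gamma$ is 1-Lipschitz and $m<M$, then $\delta(\gamma)$ is at least the right-hand side of (4.4).*

*Proof.* We may assume $M>0$. Fix $0<\alpha<M$ and $m<m'<M<M'$. Let $p',q',h'$ be given by (4.2) for $m',M',\alpha$. Choose $\varepsilon$ with $\gamma(s)\le M's$ on $[0,\varepsilon]$, and $s_k\downarrow0$ with $\gamma(s_k)\le m's_k$.

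Every $(s,y)\in s_k^{-1}G_\varepsilon$ satisfies $y\le\min\{M's,\ m'+|s-1|\}$. Therefore

$$|h'-y|+\alpha s\ge\alpha q'.$$

This follows from (4.3) if $s\le q'$, and is obvious if $s>q'$. Multiply by $M/h'$ and take $t=s_kh'/M$ in (3.3). By Proposition 3.3,

$$\delta(\gamma)\ge\theta(M,-\alpha)\ge\alpha(Mq'/h'-1).$$

Letting $m'\to m$ and $M'\to M$ gives $\delta(\gamma)\ge V(\alpha)$. ■

**Theorem 4.2.** *Let $g$ be $\Lambda$-Lipschitz near $0$, with $\Lambda>0$. Then*

$$\delta_u\ge\Lambda\,\omega(R_u/\Lambda).$$

*For all $X$, $Y$ and $R\in[0,2\Lambda]$, there is a $\Lambda$-Lipschitz map $g:X\to Y$ with $R_u=R$ and $\delta_u=\Lambda\,\omega(R/\Lambda)$ for every unit vector $u$.*

*Proof.* Both $\delta_u$ and $R_u$ scale linearly with $g$, so let $\Lambda=1$. The case $R_u=0$ is trivial. Choose $\gamma$ as in (4.1), and put $R=R_u$ and $\mu=R/2$. We have $(1+M)(1-m)\le(1+\mu)^2$. Hence Lemma 4.1, applied to $\gamma$ and to $-\gamma$, gives

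$$\delta_u\big(1+\mu+\sqrt{1+m}\big)^2\ge2RM,\qquad\delta_u\big(1+\mu+\sqrt{1-M}\big)^2\ge-2Rm.$$

The function $x\mapsto(1+\mu+\sqrt x)^2$ is concave, and the mean of $1+m$ and $1-M$ is $1-\mu$. Adding the two inequalities, we obtain $\delta_u(1+\mu+\sqrt{1-\mu})^2\ge R^2$, as claimed.

For equality it suffices to find a 1-Lipschitz $\zeta:[0,\infty)\to\mathbb R$ with $\zeta(0)=0$, $[m,M]=[-\mu,\mu]$ and $\delta(\zeta)\le\omega(2\mu)$. Indeed, take $g(x)=\zeta(\|x\|)y_0$ with $\|y_0\|=1$. Restricting outer functions to $\mathbb Ry_0$ shows that $\delta_u\le\delta(\zeta)$.

If $\mu=1$, let $\zeta$ have slope $(-1)^n$ on $[1/(n+1)!,1/n!]$ and be constant on $[1,\infty)$. Remark 2.2 gives $\delta(\zeta)\le1=\omega(2)$.

If $0<\mu<1$, put $b=(1+\mu)/(1-\mu)$ and let $\zeta$ interpolate linearly the values

$$\zeta(b^n)=(-1)^{n+1}\mu b^n,\qquad n\in\mathbb Z.$$

Then $\zeta(bs)=-b\zeta(s)$, and $\zeta(s)=-\mu+|s-1|$ on $[1/b,b]$. So $\zeta$ is 1-Lipschitz and $[m,M]=[-\mu,\mu]$.

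Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz with $f(0)=0$, and let $\alpha>-D_\uparrow(f\circ\zeta)(1)$. By (2.2), $\alpha>0$. In view of Remark 2.2, it is enough to prove

$$-D_\uparrow f(\pm\mu)\le\alpha+\omega(2\mu).\tag{4.5}$$

This is clear if $\alpha\ge\mu$. Otherwise take $p=1/b$, $q$ and $h$ from (4.2). For large $n$, the function $f_n(y)=b^nf((-b)^{-n}y)$ is 1-Lipschitz and satisfies $f_n(\zeta(s))\ge-\alpha s$ on $[1/b,b]$.

Let $y\in[\mu/b,\mu b]$. We use the last inequality at $s=p$, where $\zeta(s)=\mu p$, and at $s=1+\mu+y$, where $\zeta(s)=y$. This gives

$$-\frac{f_n(y)}{y}\le\min\Big\{1-\frac{(\mu-\alpha)p}{y},\ \alpha+\frac{\alpha(1+\mu)}{y}\Big\}\le\frac{\alpha q}{h}.$$

For the second inequality, note that the first entry increases with $y>0$, the second decreases, and both equal $\alpha q/h$ at $y=h$.

The intervals $(-b)^{-n}[\mu/b,\mu b]$, for $n$ large, cover a punctured neighborhood of $0$. Hence $-D_\uparrow f(\pm\mu)\le\mu\alpha q/h=\alpha+V(\alpha)$. By (4.4), $V(\alpha)\le\omega(2\mu)$, which proves (4.5). ■

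Since $1+\mu+\sqrt{1-\mu}\le9/4$, with equality at $\mu=3/4$, we obtain a quantitative converse of the chain rule.

**Corollary 4.3.** *If $g$ is $\Lambda$-Lipschitz near $0$, then $R_u\le\frac94\sqrt{\Lambda\delta_u}$, and the constant $9/4$ is optimal. In particular, such a map satisfies (1.1) with $r=0$ for all Lipschitz $F$ if and only if it is Hadamard directionally differentiable in the direction $u$.*

We now let the base point vary and write $\delta_u(x)$ and $R_u(x)$. A set $Q\subset X$ is *porous at $x\in Q$ in the direction $u$* if $\limsup_{t\downarrow0}d(x+tu,Q)/t>0$. It is *directionally porous* if at each of its points it is porous in some direction. Countable unions of such sets are called *$\sigma$-directionally porous*. They are meager, whereas $R_u(x)$ can be positive on a residual set (Proposition 4.5). Discarding the porosity points of countably many sets, as we do below, is a known technique [8, 10].

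**Theorem 4.4.** *Let $X$ be a separable Banach space, $S$ open and $g:S\to Y$ Lipschitz. There is a $\sigma$-directionally porous set $N$ such that*

$$\delta_u(x)\ge\tfrac12R_u(x)\quad\text{for every }x\in S\setminus N\text{ and every unit vector }u.$$

*Proof.* We may assume that $g$ is 1-Lipschitz. Let $\ell'$ and $v$ range over countable dense subsets of the unit spheres of $Y'$ and $X$. For $r\in\mathbb Q$ and $n\in\mathbb N$, let $Q(\ell',v,r,n)$ be the set of $x\in S$ such that

$$x+tv\in S\quad\text{and}\quad\ell'(g(x+tv)-g(x))\ge rt\qquad\text{for }0\le t\le1/n.$$

Let $N$ consist of the points at which one of these sets is porous in some direction. Then $N$ is $\sigma$-directionally porous.

Fix $x\in S\setminus N$ and $u$ with $R_u(x)>0$. Choose $\gamma(s)=\ell(g(x+su)-g(x))$ as in (4.1); then $M>0$. Let $\eta>0$. Take $\ell',v$ with $\|\ell-\ell'\|+\|u-v\|<\eta$, and a rational $r\in(m-2\eta,m-\eta)$. Replacing $(\ell,u)$ by $(\ell',v)$ changes difference quotients by at most $\eta$. So $x\in Q=Q(\ell',v,r,n)$ for some $n$.

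Since $x\notin N$, for every small $s>0$ there is $x_s\in Q$ with $\|x_s-x-su\|\le\eta s$. For small $s'\ge s$ we then have

$$\begin{aligned}\gamma(s')-\gamma(s)&\ge\ell\big(g(x_s+(s'-s)u)-g(x_s)\big)-2\eta s\\&\ge(r-\eta)(s'-s)-2\eta s\ \ge\ m(s'-s)-3\eta s'.\end{aligned}$$

Choose $s_k\downarrow0$ with $\gamma(s_k)\le(m+\eta)s_k$. Taking $s'=s_k$ gives, for large $k$,

$$\gamma(s)\le ms+4\eta s_k\quad\text{for }0\le s\le s_k.\tag{4.6}$$

Let $\max\{m,0\}<\alpha<M$ and $t_k=\alpha s_k/M$. Consider $(s,y)\in t_k^{-1}G_\varepsilon$, where $G_\varepsilon$ is formed from $\gamma$. If $s\le M/\alpha$, then (4.6) gives $y\le\alpha s+4\eta M/\alpha$, so

$$|M-y|+\alpha(s-1)\ge M-\alpha-4\eta M/\alpha.$$

The same inequality is obvious if $s>M/\alpha$. Since $\eta$ is arbitrary, $\theta(M,-\alpha)\ge M-\alpha$. By Proposition 3.3 and (4.1),

$$\delta_u(x)\ge M-\max\{m,0\}\ge\tfrac12(M-m)=\tfrac12R_u(x).\qquad■$$

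The constant is optimal. Moreover, lowering it does not allow a smaller $\sigma$-ideal of exceptional sets on the line.

**Proposition 4.5.** *Let $X=Y=\mathbb R$.*

(i) *There is a 1-Lipschitz $g$ such that $R_1(x)=2$ and $\delta_1(x)=1$ on a residual set.*

(ii) *Let $\varepsilon>0$ and let $N$ be $\sigma$-directionally porous. There are countably many Lipschitz functions such that, at each $x\in N$, one of them satisfies $\delta_u(x)<\varepsilon R_u(x)$ for $u=1$ or $u=-1$.*

*Proof.* (i) Let $g'=\pm1$ almost everywhere, each sign being taken on a set of positive measure in every interval. For each sign and each $n$, the set of $x$ such that $\pm(g(x+t)-g(x))/t>1-1/n$ for some $t\in(0,1/n)$ is open and dense. On the intersection of these sets, $K_1=[-1,1]$. There $\delta_1(x)=1$ by Remark 2.2 and Theorem 4.2.

(ii) By symmetry, it suffices to treat the points at which a given set $Q$ is porous in the direction $1$. Choose $b>1$ with $b^2-1<\varepsilon$. Put $\psi(r)=r\sin^2(\pi\log_br)$, $\psi(0)=0$, and define the Lipschitz functions

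$$g_j(x)=x-b^{j+2}\psi(d(x,Q)),\qquad j\ge0.$$

Let $x\in Q$ and $r(s)=d(x+s,Q)$, and suppose that $\sigma=\limsup_{s\downarrow0}r(s)/s>0$. Choose $j\ge0$ with $b^{-j-1}<\sigma\le b^{-j}$, and put

$$\gamma(s)=g_j(x+s)-g_j(x)=s-b^{j+2}\psi(r(s))\le s.$$

If $r(s)>0$, the interval $(r(s)/b,r(s)]$ contains a fixed point of $\psi$, and $r$ takes that value on $(0,s]$. Hence $\limsup_{s\downarrow0}\psi(r(s))/s\in[\sigma/b,\sigma]$, and so $1-b^2\le m<0$.

For every $t>0$ there is $s$ with $\gamma(s)=s$ and $|s-t|\le(1-1/b)t$. If $r(t)=0$, take $s=t$. Otherwise move from $x+t$ towards a nearest point of $\overline Q$ until the distance to $Q$ is an integer power of $b$. It follows that $M=1$. Also, for $f\in\mathcal L$,

$$|f(s)/s-f(t)/t|\le2|s-t|/s\le2(b-1).$$

So $D_\uparrow(f\circ\gamma)(1)\le D_\uparrow f(1)+2(b-1)$. By Remark 2.2,

$$\delta(\gamma)\le\max\{2(b-1),|m|\}\le b^2-1<\varepsilon(M-m).\qquad■$$

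## 5. OPTIMALITY CONDITIONS FOR $(P)$

The sufficient condition of [5, Theorem 4.5], proved there under convexity of $F\circ g$, is

$$D_\uparrow f_\lambda(w)\ge0\quad\text{for all }u\text{ and all }w\in K_u,\tag{5.1}$$

with $\lambda$ ranging over a family whose half-spaces have intersection $C$. The necessary condition there allows a negative right-hand side proportional to $R_u$. We can replace $R_u$ by $\delta_u$. On a Lipschitz graph, however, a gap of order $R_u$ always remains, even when $F\circ g$ is constant.

**Theorem 5.1.** (i) *Let $F$ be $L$-Lipschitz near $0$ and let $(0,0)$ be a strong minimizer of $(P)$. Then*

$$D_\uparrow f_\lambda(w)\ge-L\|\lambda\|\delta_u\quad\text{for all }\lambda\in C^+,\ w\in K_u.$$

*In particular, (5.1) is necessary whenever $g$ satisfies the endpoint condition of Theorem 3.4(ii) in every direction.*

(ii) *Let $X$, $W$ and $Y=X\times W$ be Euclidean spaces, with the Euclidean product norm on $Y$. Let $g(x)=(x,\phi(x))$, where $\phi:S\to W$ is $\Lambda$-Lipschitz and $\phi(0)=0$. For every $\lambda\in C^+$ and $L>0$, there is a single-valued $L$-Lipschitz map $F$ with $F\circ g\equiv0$ and*

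$$\min_{w\in K_u}D_\uparrow f_\lambda(w)\le-\frac{L\|\lambda\|R_u}{\sqrt{1+\Lambda^2}}\quad\text{for every unit vector }u.$$

*Proof.* (i) Strong minimality gives $f_\lambda\circ g\ge0$ and $f_\lambda(0)=0$. Apply (2.4) and Theorem 3.4.

(ii) Choose a unit vector $c$ with $\lambda(c)=\|\lambda\|$, and put $F(y)=-L\,d(y,g(S))\,c$. For $x,x'\in S$ and $v\in W$,

$$\|v-\phi(x)\|\le\|v-\phi(x')\|+\Lambda\|x-x'\|\le\sqrt{1+\Lambda^2}\,\|(x,v)-g(x')\|.$$

Every $w\in K_u$ has first component $u$. Hence $d(tw,g(S))\ge\|tw-g(tu)\|/\sqrt{1+\Lambda^2}$ for small $t$, and

$$D_\uparrow f_\lambda(w)\le-\frac{L\|\lambda\|}{\sqrt{1+\Lambda^2}}\max_{w'\in K_u}\|w-w'\|.$$

Taking for $w$ an endpoint of a diameter of $K_u$ completes the proof. ■
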